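# Unbiased Simulation of Cox's Partial Likelihood Gradient at Doubly Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many subjects must be read to simulate an unbiased gradient of Cox's partial likelihood when the model fits the data but the hazard ratios are large. For covariates in the unit ball, general-purpose unbiased simulation comes with bounds that are exponential in $\|\beta\|$. Suppose that $\beta$ does at least as well as the null model and that its Cox–Snell residuals have a bounded moment of order greater than two. We show that $\Theta(\log\log\min\{n,\|\beta\|\})$ expected reads are then necessary and sufficient for an unbiased gradient with bounded second moment. If the order of reading is chosen in advance, the answer is $\Theta(\log\min\{n,\|\beta\|\})$, and uniform sampling needs polynomially many reads. The algorithms allow any censoring pattern and make no preliminary pass over the covariates. Finally, we apply them to ridge-penalized Cox regression.

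## 1 Introduction

### 1.1 Motivation

Consider $n$ subjects listed in order of their observed times, with covariates $X_j\in\mathbb R^p$ and failure indicators $\Delta_j$. Cox regression [2] minimizes
$$
F(\beta)=\frac1n\sum_{i=1}^n\Delta_i\Big[-X_i^\top\beta+\log\sum_{j\ge i}\exp(X_j^\top\beta)\Big].\tag{1}
$$
One term of (1) can cost as much to differentiate as the whole sum. Blanchet, Goldfarb, Iyengar, Li and Zhou [1] treat (1) as a function composition and debias its sampled gradient by multilevel randomization. They sample subjects uniformly, and their constants depend on the range of the inner function. Here that range is governed by the hazard ratios, which can be exponential in $\|\beta\|$.

The composition view leaves some information unused. Subjects with large hazards tend to fail early, so the order of the list indicates where each inner sum is concentrated. The agreement between hazards and order is measured by the Cox–Snell residuals [3], computed with Breslow's baseline hazard:
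$$
r_j=e^{X_j^\top\beta}\sum_{i\le j}\frac{\Delta_i}{\sum_{k\ge i}e^{X_k^\top\beta}},\qquad \nabla F(\beta)=\frac1n\sum_{j=1}^n(r_j-\Delta_j)X_j.\tag{2}
$$
When the model fits, these residuals have bounded moments however large the hazard ratios are. If the baseline hazard were known, one random term of (2) would then be an unbiased gradient with bounded variance. But the baseline hazard depends on every subject and changes with $\beta$. We ask how many reads it costs not to know it.

### 1.2 Contributions

Our main contribution answers this question up to constant factors. Let $\|X_j\|\le1$, $\|\beta\|\le R$ and $Z=16+\min\{n,R\}$. Suppose that $F(\beta)\le F(0)$ and that $n^{-1}\sum_jr_j^q$ is at most a sufficiently large constant, for some $q>2$. Theorems 1 and 2 give the worst-case expected cost of an unbiased gradient with bounded second moment.

| Choice of the subjects to read | Expected number of reads |
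|---|---|
| Independent and uniform, as in Algorithm 1 of [1] | $\Omega(\sqrt Z)$ |
| Any list drawn in advance | $\Theta(\log Z)$ |
| Adaptive | $\Theta(\log\log Z)$ |

The lower bounds also hold when a small constant bias is allowed, so exact unbiasedness costs only a constant factor. The algorithms are unbiased on every data set and do not need to know the residual moment.

We also show that the dependence on the residuals cannot be dropped (Proposition 2), and that the proportional hazards model controls it uniformly over designs, coefficients and censoring (Proposition 3). Corollary 1 gives an optimization guarantee that needs the residual condition only at the solution.

### 1.3 Related works

The closest work is [1], which builds on [4]. Achab et al. [5] approximate risk-set means inside SVRG by Metropolis–Hastings or importance sampling. Their estimates are biased, and their proposals are either uniform on the risk set or computed by a full pass. Iashchinskaia and Gladin [6] group risk sets to obtain a controlled approximation of the full-data gradient. Nested case-control and mini-batch methods [7, 8, 9] replace (1) by a different objective. We know of no earlier sublinear bound for simulating $\nabla F$ in terms of the residuals, and of no matching lower bounds.

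We remove bias by the coupling method of Glynn and Rhee [10], in the form given by Middleton et al. [11] and analyzed by Deligiannidis et al. [12]. Lemma 4 proves the explicit bounds that we need for this known estimator. The new parts are the proposal distribution, its analysis and the lower bounds. Sampling inversely to distance is familiar from [13], and bisection over scales from [14]. The random digits in Theorem 2 adapt an idea of Belovs [15] from monotonicity testing.

### 1.4 Organization

Section 2 describes the problem and the algorithms, and Section 3 gives examples. Section 4 proves the upper bounds, the lower bounds and the two applications.

## 2 Problem Description and Algorithms

### 2.1 Problem description

Failure times are distinct, and $\|X_j\|\le1$ in the Euclidean norm. The failures have indices $e_1<\dots<e_D$, and we put $e_{D+1}=n+1$. A *simulator* knows $n$, these indices, $\beta$ and a bound $R\ge\|\beta\|$. Reading subject $j$ reveals $X_j$. The *cost* is the number of reads; computations on indices are not counted.

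For $t\le D$ and $j\ge e_t$, write
$$
\eta_j=X_j^\top\beta,\qquad S_t=\sum_{j\ge e_t}e^{\eta_j},\qquad \pi_t(j)=\frac{e^{\eta_j}}{S_t},\qquad \bar X_t=\sum_{j\ge e_t}\pi_t(j)X_j .
$$
Then $r_j=\sum_{t:e_t\le j}\pi_t(j)$ and $\nabla F=n^{-1}\sum_{t\le D}(\bar X_t-X_{e_t})$.

**Definition 1.** Fix $q>2$. We measure the lack of fit at $\beta$ by
$$
B=1+\Big(\frac1n\sum_jr_j^q\Big)^{1/(q-1)},\qquad \mathcal E=(F(\beta)-F(0))_+,\qquad \Gamma=B(1+\mathcal E)^{1/3}.
$$

### 2.2 Unbiased gradient simulation

The algorithms use the parameters
$$
Z=16+\min\{n,R\},\quad H=\log Z,\quad \delta=\frac{q-2}{6(q-1)},\quad P=H^{1/\delta},\quad T=H^2P,
$$
$$
K=\lceil2\log_2(ZP)\rceil,\qquad k_1=\lceil\log_2n\rceil,\qquad k_0=\max\{0,k_1-K\}.
$$

**Definition 2.** The *lag* of subject $j\ge e_t$ from failure $t$ is $a(t,j)=\#\{u:t\le u\le D,\ e_u\le j\}$. We also set
$$
\ell(a)=2+\log\frac na,\qquad G_t=\max_{1\le a\le D-t+1}\frac{e_{t+a}-e_t}{a}\ge1 .
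$$

The number $G_t$ measures how heavy the censoring is after failure $t$. The first algorithm selects a *window* of lags $L/A<a\le L$ that is meant to carry almost all of $\pi_t$.

> **Algorithm 1: Window$(\beta,t)$**
>
> *Plain version.* Output $L=2^{k_1}$ and $A=2^{K+1}$.
>
> *Adaptive version.* Call $k$ *long* if $t+2^k>D$ or $\eta_{e_t}-\eta_{e_{t+2^k}}>3T$.
> 1. Set $k_-=k_0-1$ and $k_+=k_1$.
> 2. While $k_+-k_->1$, let $k=\lfloor(k_-+k_+)/2\rfloor$. Set $k_+=k$ if $k$ is long, and $k_-=k$ otherwise.
> 3. Output $L=2^{k_+}$ and $A=TP$.

Given the window, put $h=2+\log A$ and
$$
\kappa_t(a)=\frac{\mathbf 1\{L/A<a\le L\}}{a}+\frac1{a\,\ell(a)^2},\qquad N_t=\lceil hG_t^{1-\delta}\rceil .
$$
Let $\psi_t$ be the probability distribution on $\{e_t,\dots,n\}$ proportional to $\kappa_t(a(t,j))$. A *batch* reads $N_t$ independent subjects $j_i\sim\psi_t$ and returns
$$
\xi=\frac1{N_t}\sum_i\frac{e^{\eta_{j_i}}}{\psi_t(j_i)},\qquad Y=\frac1{N_t\,\xi}\sum_i\frac{e^{\eta_{j_i}}}{\psi_t(j_i)}X_{j_i}.
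$$

> **Algorithm 2: CoxGradient$(\beta)$**
> 1. Draw $t$ uniformly from $\{1,\dots,n\}$. If $t>D$, output $W=0$.
> 2. Run Window$(\beta,t)$. Draw a batch $(\xi_0,Y_0)$ and set $\hat Y=Y_0$.
> 3. For $k=1,2,\dots$, draw a new batch $(\xi_k,Y_k)$ and an independent uniform $U_k\in(0,1)$.
>    - If $U_k\xi_0\le\xi_k$, stop and output $W=\hat Y-X_{e_t}$.
>    - If $k=1$ or $U_k\xi'\le\xi_k$, set $(\xi',Y')=(\xi_k,Y_k)$.
>    - Add $Y_0-Y'$ to $\hat Y$.

**Remark.** The parameters are chosen for the proofs. The gain of the adaptive version over the plain one is asymptotic, and we report no numerical experiments.

### 2.3 Optimization algorithm

Let $\hat\beta$ minimize $\Phi(\beta)=F(\beta)+\frac\mu2\|\beta\|^2$, where $0<\mu\le1$. Below, *projected SGD* uses step size $2/(\mu(k+1))$ at step $k$. After $I$ steps it returns $\frac2{I(I+1)}\sum_{k=1}^Ik\beta_{k-1}$.

> **Algorithm 3: Two-stage simulated gradient descent**
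>
> **Inputs:** integers $N_0,I_1,I_2$. Set $R=3/\mu$.
> 1. Run $I_1$ steps of projected SGD on $\{\|\beta\|\le2/\mu\}$ with gradient $g+\mu\beta$. To generate $g$, draw $t$ as in Algorithm 2. If $t>D$, set $g=0$. Otherwise set $g=Y-X_{e_t}$, using the plain window and one batch of size $N_0N_t$. Call the result $\bar\beta$.
> 2. Run $I_2$ steps of projected SGD on $\{\|\beta-\bar\beta\|\le1\}$ with gradient CoxGradient$(\beta)+\mu\beta$, using the adaptive window. Output the result.

## 3 Examples

### 3.1 Data from the proportional hazards model

Fix the covariates and censoring times, and let the lifetimes be independent with hazards $\lambda_0(s)\exp(X_j^\top\beta^*)$. Proposition 3 shows that $\Gamma$ is bounded in expectation on any ball of fixed radius around $\beta^*$. No bound on $\beta^*$ or on the censoring rate is needed.

### 3.2 Nonlinear risk scores and rankings

The proof of Theorem 1 uses only $|\eta_j|\le R$ and $\|X_j\|\le1$. It therefore applies to differentiable scores $\eta_j(\beta)$, such as neural networks, with $X_j=\nabla\eta_j(\beta)$ and with $F(0)$ replaced by the loss of a constant score. Without censoring, (1) is also the Plackett–Luce loss of a ranked list.

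## 4 Theory

### 4.1 Definitions and technical lemmas

The letters $C$ and $c$ denote positive constants that depend at most on $q$. Put $\phi_t=-\log S_t$ for $t\le D$ and $\phi_t=\infty$ for $t>D$. This sequence is nondecreasing.

**Definition 3.** Let $\mathbb M$ be the measure that gives mass $\pi_t(j)/n$ to the pair $(t,j)$. Its total mass is $D/n\le1$. Each failure has marginal mass $1/n$, and subject $j$ has marginal mass $r_j/n$. In particular, $\|r\|_{L^{q-1}(\mathbb M)}\le B$.

**Lemma 1.**

(i) $a(t,j)\,\pi_t(j)\le r_j$.

(ii) $\pi_t\{a>s\}=e^{-(\phi_{t+s}-\phi_t)}$ for integers $s\ge0$. Hence $\pi_t\{a\le s\}\le\min\{1,\phi_{t+s}-\phi_t\}$.

(iii) $n^{-1}\sum_tG_t^\alpha\le(1-\alpha)^{-1}$ for $0<\alpha<1$.

(iv) $\sum_{j\ge e_t}\kappa_t(a(t,j))\le hG_t$.

*Proof.* Each of the $a(t,j)$ failures $u\ge t$ with $e_u\le j$ contributes $\pi_u(j)\ge\pi_t(j)$ to $r_j$, which gives (i). The subjects with lag greater than $s$ form the risk set of failure $t+s$, or the empty set if $t+s>D$. This gives (ii).

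For (iii), fix $y>0$. Take the first $t$ with $G_t>y$ and an $a$ with $a<(e_{t+a}-e_t)/y$. Cover $t,\dots,t+a-1$, and repeat from the next uncovered failure with $G_t>y$. The intervals are disjoint, so $\#\{t:G_t>y\}\le n/y$. Integrating the tail $\min\{1,1/y\}$ gives (iii).

For (iv), $\kappa_t$ is bounded on $(0,n]$ by the nonincreasing function
$$
\min\{1/a,A/L\}\mathbf 1\{a\le L\}+1/(a\ell(a)^2).
$$
Its sum over the integers is at most its integral, which is at most $1+\log A+\frac12\le h$. At most $aG_t$ subjects have lag at most $a$, so summation by parts gives (iv). ∎

**Lemma 2.** For every $x\ge0$, both
$$
\mathbb M\{\log(n/a)\ge x\}\qquad\text{and}\qquad n^{-1}\#\{t:\log(n\pi_t(e_t))\ge x\}
$$
are at most $\min\{1,2Ze^{-x/2}\}$.

*Proof.* Both quantities are at most one, and both vanish for $x>\log n$. We may therefore assume $x\le\log n$ and $R\le n$. Let $y=\lfloor ne^{-x}\rfloor\ge1$, so that $\log(n/y)\le x+1$. We have $S_1\le ne^R$, and $S_{D-y+1}\ge ye^{-R}$ if $y\le D$. Telescoping gives, for $s\ge1$,
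$$
\sum_{t\le D-y+1-s}(\phi_{t+s}-\phi_t)\le s(2R+x+1).\tag{3}
$$
With $s=y$, the sum omits at most $2y$ failures. By Lemma 1(ii), the first quantity is at most $e^{-x}(2R+x+3)$.

With $s=1$, the sum omits at most $y$ failures, and $\pi_t(e_t)\le\phi_{t+1}-\phi_t$. Markov's inequality gives the same bound for the second quantity. Finally, $2R+x+3\le2Z+x\le2Ze^{x/2}$. ∎

### 4.2 Properties of the window

Let $\mathcal O$ be the set of pairs $(t,j)$ whose lag lies outside the window of $t$. The window may be wrong for an individual failure, but it is right on average.

**Lemma 3.** The plain version has $\mathbb M(\mathcal O)\le3/P$. The adaptive version has $\mathbb M(\mathcal O)\le C(1+\mathcal E)/P$.

*Proof.* If $k_0=0$, no lag is smaller than $2^{k_0}$. Otherwise $2^{k_0}\le n2^{1-K}$, and Lemma 2 applies with $x=(K-1)\log2$. In both cases
$$
\mathbb M\{a<2^{k_0}\}\le3/P.\tag{4}
$$
This proves the first claim. For the second, we split $\mathcal O$ into three parts.

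*Misleading comparisons.* Let $f_t=-\log(n\pi_t(e_t))$. Since $nF(0)\le D\log n$,
$$
\sum_tf_t=nF(\beta)-D\log n\le n\mathcal E .
$$
Integrating the second bound of Lemma 2 gives $n^{-1}\sum_t(-f_t)_+\le CH$. Thus $n^{-1}\sum_t|f_t|\le\mathcal E+CH$.

Call $t$ *good* if $|f_u|\le T$ for $u=t$ and for every $u=t+2^k\le D$ with $k_0\le k\le k_1$. By Markov's inequality and a union bound, the other failures have total mass at most
$$
(K+2)(\mathcal E+CH)/T\le C(1+\mathcal E)/P,
$$
because $K\le CH$. From now on $t$ is good. The identity
$$
\eta_{e_t}-\eta_{e_u}=(\phi_u-\phi_t)+(f_u-f_t)
$$
shows that each comparison in Algorithm 1 measures $\phi_u-\phi_t$ with error at most $2T$.

*Lags above the window.* The final $k_+$ is long, so $\phi_{t+L}-\phi_t>T$. By Lemma 1(ii), lags greater than $L$ have total mass at most $e^{-T}\le1/P$.

*Lags below the window.* Failures with $L=2^{k_0}$ are covered by (4). For the others, $k_+-1$ was tested and was not long. Hence
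$$
t+L/2\le D\qquad\text{and}\qquad\phi_{t+L/2}-\phi_t\le5T.\tag{5}
$$
For $i\in\mathbb Z$, let $\mathcal I_i=\{t\le D:iT\le\phi_t<(i+1)T\}$ and $n_i=|\mathcal I_i|+\dots+|\mathcal I_{i+5}|$. If $t\in\mathcal I_i$ satisfies (5), then $L\le2n_i$. Every lag below its window is therefore at most $s_i=\lfloor2n_i/A\rfloor$.

Let $\tilde\phi$ be $\phi$ clipped to $[iT,(i+1)T+1]$. Lemma 1(ii) and telescoping give
$$
\sum_{t\in\mathcal I_i}\pi_t\{a\le s_i\}\le\sum_{t\ge1}(\tilde\phi_{t+s_i}-\tilde\phi_t)\le s_i(T+1).
$$
Since $\sum_in_i\le6n$, these pairs have total mass at most $12(T+1)/A\le24/P$. ∎

**Proposition 1.** Let $c_t=N_t^{-1}\sum_j\pi_t(j)^2/\psi_t(j)$ and $\bar c=1+n^{-1}\sum_tc_t$. Then $\bar c\le CB$ for the plain version and $\bar c\le C\Gamma$ for the adaptive version.

*Proof.* Put $\Psi=1+\ell(a)^2\mathbf 1_{\mathcal O}$, so that $1/\kappa_t(a)\le a\Psi$. Parts (iv) and (i) of Lemma 1 give
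$$
c_t\le G_t^\delta\sum_j\pi_t(j)\,r_j\,\Psi(t,j).
$$
Because $(q-1)^{-1}+2\delta+4\delta=1$, Hölder's inequality under $\mathbb M$ yields
$$
\frac1n\sum_tc_t\le\|r\|_{q-1}\,\|G^\delta\|_{1/(2\delta)}\,\|\Psi\|_{1/(4\delta)}.
$$
The first factor is at most $B$, and the second is at most $2^{2\delta}$ by Lemma 1(iii). Integrating the first bound of Lemma 2 gives $\|\ell^2\|_{1/(2\delta)}\le CH^2$. A further use of Hölder's inequality shows that
$$
\|\Psi\|_{1/(4\delta)}\le1+CH^2\,\mathbb M(\mathcal O)^{2\delta}.
$$
Lemma 3 completes the proof, since $P^{2\delta}=H^2$ and $2\delta<1/3$. ∎

### 4.3 Properties of the unbiased gradient simulation algorithm

**Lemma 4.** Let $(\xi,Y)$ take finitely many values, with $\xi>0$, $\mathbb E\xi=1$, $\mathbb E\xi^2=\chi$ and $\|Y\|\le1$. Run steps 2–3 of Algorithm 2 on independent copies, and let $\tau$ be the final value of $k$. Then
$$
\mathbb E\hat Y=\mathbb E[\xi Y],\qquad\|\hat Y\|\le2\tau-1,\qquad\mathbb E\tau\le4+\log\chi,\qquad\mathbb E\tau^2\le16\chi .
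$$

*Proof.* The bound on $\|\hat Y\|$ is immediate. Given $\xi_0=x$, the time $\tau$ is geometric with success probability $\alpha(x)=\mathbb E\min\{1,\xi/x\}$. We have
$$
\alpha(x)\ge\mathbb P(\xi\ge x),\qquad \alpha(x)\ge\mathbb E\frac{\xi}{\xi+x}\ge\frac1{\chi+x},
$$
where the last step is Jensen's inequality under the $\xi$-weighted law.

Let $\theta=1/\alpha(\xi_0)$. The first inequality gives $\mathbb P(\theta>y)\le1/y$. The second shows that $\theta\le2\xi_0$ or $\theta\le2\chi$. Therefore
$$
\mathbb E\theta\le2+\mathbb E\min\{\theta,2\chi\}\le3+\log(2\chi),\qquad
\mathbb E\theta^2\le4\chi+\mathbb E\min\{\theta,2\chi\}^2\le8\chi .
$$
The moment bounds follow from $\mathbb E\tau=\mathbb E\theta$ and $\mathbb E\tau^2\le2\mathbb E\theta^2$.

For the mean, consider the chain that moves to batch $k$ at time $k$ if $U_k$ times its current weight is at most $\xi_k$. It is finite, irreducible, aperiodic and reversible for the $\xi$-weighted law. Let $\omega_k$ be this chain started from batch $0$ at time $0$, and let $\omega'_k$ start from batch $1$ at time $1$. Then $\omega'_k$ has the law of $\omega_{k-1}$.

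The first chain stays at batch $0$ until time $\tau$. Every batch it rejects has weight below $\xi_0$, so the second chain is also at batch $\tau$ at time $\tau$. The chains agree afterwards, and so
$$
\hat Y=Y(\omega_0)+\sum_{k\ge1}\big(Y(\omega_k)-Y(\omega'_k)\big).
$$
The partial sums have norm at most $2\tau$, and their means telescope. Dominated convergence gives $\mathbb E\hat Y=\lim_k\mathbb EY(\omega_k)=\mathbb E[\xi Y]$. ∎

We can now prove the upper bounds.

**Theorem 1.** For every data set and every $\|\beta\|\le R$, Algorithm 2 satisfies $\mathbb EW=\nabla F(\beta)$. With the adaptive window,
$$
\mathbb E\|W\|^2\le C\Gamma,\qquad\mathbb E[\mathrm{cost}]\le C\log(2\Gamma)\log\log Z .
$$
With the plain window,
$$
\mathbb E\|W\|^2\le CB,\qquad\mathbb E[\mathrm{cost}]\le C\log(2B)\log Z .
$$

*Proof.* Fix $t\le D$. The algorithm uses only ratios of batch weights, so we may divide them by $S_t$. Then $\mathbb E\xi=1$, $\mathbb E[\xi Y]=\bar X_t$ and $\mathbb E\xi^2\le1+c_t$. Applying Lemma 4 and averaging over $t$ gives unbiasedness and $\mathbb E\|W\|^2\le64\bar c$.

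The algorithm draws $\tau+1$ batches. Their expected cost is at most
$$
\frac{2h}n\sum_tG_t^{1-\delta}\big(5+\log(1+c_t)\big).
$$
We use
$$
\log(1+c_t)\le\log\bar c+\frac2\delta\Big(\frac{1+c_t}{\bar c}\Big)^{\delta/2}.
$$
Since $n^{-1}\sum_t(1+c_t)\le\bar c$, Hölder's inequality and Lemma 1(iii) give
$$
\frac1n\sum_tG_t^{1-\delta}\Big(\frac{1+c_t}{\bar c}\Big)^{\delta/2}\le\Big(\frac1n\sum_tG_t^{\frac{1-\delta}{1-\delta/2}}\Big)^{1-\delta/2}\le C .
$$
The batches thus cost at most $Ch\log(2\bar c)$ in expectation. The plain version has $h\le CH$. The adaptive version has $h\le C\log H$, and its bisection makes at most $1+\lceil\log_2(K+1)\rceil\le C\log H$ reads. Proposition 1 finishes the proof. ∎

### 4.4 Lower bounds for all simulators

A simulator is *oblivious* if it draws a list of subjects before reading any, and uses the answers only to decide when to stop and what to output. The plain version of Algorithm 2 is oblivious. A simulator is *uniform* if the entries of this list are independent and uniform.

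For $V\ge1$, a simulator is *$(V,\Lambda)$-efficient* on a class of instances if every instance in the class has
$$
\|\mathbb EW-\nabla F(\beta)\|\le\tfrac1{240},\qquad\mathbb E\|W\|^2\le V,\qquad\mathbb E[\mathrm{cost}]\le\Lambda .
$$

Such a simulator yields a *sign test*. Average $N=\lceil6\cdot10^6V\rceil$ independent runs, and give up if they need more than $Q=\lfloor100N\Lambda\rfloor$ reads. Suppose that the instance is in the class and $|\partial_2F(\beta)|\ge1/120$. By the Chebyshev and Markov inequalities, the test finds the sign of $\partial_2F(\beta)$ with probability at least $0.98$.

**Theorem 2.** There is a constant $b_q$ such that the following holds whenever $Z$ exceeds an absolute constant. Let $p=2$ and $\beta=(R,0)$. Suppose a simulator is $(V,\Lambda)$-efficient on the instances with $n$ subjects, $F(\beta)\le F(0)$ and $B\le b_q$. Then:

(a) $\Lambda\ge cV^{-1}\log\log Z$;

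(b) if it is oblivious, $\Lambda\ge cV^{-2}\log Z$;

(c) if it is uniform, $\Lambda\ge cV^{-2}\sqrt Z$.

*Proof.* We hide a sign that can be learned only by reading both halves of a block whose length is unknown.

*The instances.* Let $d$ be a large integer with $2^d\le n$, and put $n'=2^d\lfloor n/2^d\rfloor\ge n/2$. The first $n-n'$ subjects are censored and have $X_j=0$. They belong to no risk set, and we ignore reads of them. The other subjects all fail. Divide them into $2^d$ equal consecutive *cells*, indexed lexicographically by $u\in\{0,1\}^d$.

Choose $k\in\{\lceil d/2\rceil,\dots,d-1\}$. The cells with a common prefix $v\in\{0,1\}^k$ form a *block*. Bit $u_{k+1}$ divides the block into an early and a late half, each with $m=n'/2^{k+1}$ subjects.

Draw independent uniform signs $\sigma$ and $(s_v)$. Let $(\lambda_v)$ be strictly increasing nonnegative integers with $20\lambda_v+1\le R/2$. In block $v$, set $X_j=(\eta_j/R,\,z_j/2)$, where
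$$
(\eta_j,z_j)=\begin{cases}(-20\lambda_v,\ \sigma s_v)&\text{in the early half},\\ (-20\lambda_v+s_v\log2,\ 0)&\text{in the late half}.\end{cases}
$$
Then $\|X_j\|\le1$.

*The instances belong to the class.* Measure the weights $e^{\eta_j}$ in units of $e^{-20\lambda_v}$. Those in block $v$ lie in $[1/2,2]$ and sum to at most $3m$. All later blocks together weigh at most $10^{-8}m$. For $k\ge4$ it follows that
$$
nF(\beta)\le n'\log(8m)\le n'\log(n'/e)\le\log(n'!)=nF(0).
$$

Let $j$ be the $y$-th subject from the end of its block. That block contributes at most $\sum_{y'=y}^{2m}4/y'$ to $r_j$. Now consider a failure that is $y'$-th from the end of the block $i$ places earlier. Its risk set weighs at least $y'e^{20i}/2+m\ge e^{10i}\sqrt{2my'}$, so this earlier block contributes at most $4e^{-10i}$ in total. Hence $r_j\le5+4\log(2m/y)$, which gives $B\le b_q$.

*The gradient determines $\sigma$.* First restrict every risk set to its own block. At a late failure, the weighted mean of $z$ minus the failure's own $z$ is zero. At an early failure with $y$ early subjects remaining, it is $-\sigma s_v2^{s_v}m/(y+2^{s_v}m)$. The mean of this over $s_v$ is
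$$
-\frac\sigma2\cdot\frac{3my}{(y+2m)(2y+m)},
$$
which has absolute value at least $y/(6m)$. Thus $-\sigma$ times the average over a block has mean at least $1/24$. These block averages are independent and bounded. For large $d$, their average is at least $1/24-1/200$ with probability at least $0.99$.

Now restore the later blocks. When $y$ subjects of the current block remain, later blocks receive probability at most $10^{-4}\sqrt{2m/y}$. This averages to at most $2\cdot10^{-4}$, so the preceding average changes by at most $4\cdot10^{-4}$ and stays above $1/30$. Multiplying by $n'/(2n)\ge1/4$ gives
$$
\mathbb P\big(-\sigma\,\partial_2F(\beta)\ge1/120\big)\ge0.99.\tag{6}
$$

Say that a *collision* occurs when both halves of some block have been read. One half displays only $\sigma s_v$, and the other only $s_v$. Until a collision, the answers are therefore independent of $\sigma$. Hence
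$$
\mathbb P(\text{the test finds }\sigma)\le\tfrac12+\mathbb P(\text{collision}).\tag{7}
$$
For a read in cell $u$, let $\rho$ be the greatest length of a common prefix of $u$ with an earlier read cell. Put $\rho=-1$ for the first read. The first collision occurs at the first read with $\rho=k$.

*Parts (b) and (c).* Take $d=\lfloor\log_2Z\rfloor-7$, and let $\lambda_v$ be the rank of $v$. By (6) and (7), a collision has probability at least $0.47$. All reads lie among the first $Q$ entries of $N$ lists drawn in advance.

For (b), choose $k$ uniformly. These entries produce at most $NQ$ values of $\rho$, so $0.47\le NQ/\lfloor d/2\rfloor$. For (c), take $k=d-1$. A union bound over pairs gives $0.47\le(NQ)^22^{1-d}$. Both claims follow from $NQ\le CV^2\Lambda$.

*Part (a).* Take $d=\lfloor\frac12\sqrt{\log_2Z}\rfloor$ and $J=100\cdot2^d$, and choose $k$ uniformly. We must now prevent the values $\lambda_v$ from revealing $k$.

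Give each binary string $x$ of length less than $k$ an independent uniform $\zeta_x\in\{0,\dots,J-1\}$. Define $\lambda_v$ by $d$ digits in base $J$, most significant first. For $i\le k$, digit $i$ is
$$
\zeta_{v_1\dots v_{i-1}}+v_i\pmod J .
$$
The other digits are independent and uniform for each block. For large $Z$ we have $20J^d+1\le R/2$. The levels $\lambda_v$ are strictly increasing unless some $\zeta_x=J-1$, which has probability at most $0.01$. So (6) and (7) force a collision with probability at least $0.46$.

Let each read reveal $\lambda_v$, the half and the displayed sign, which together determine $X_j$. Let $u'$ be an earlier cell attaining $\rho$. Before a collision there are two cases.

- If $\rho>k$, the answer repeats that of $u'$.
- If $\rho<k$, the first $\rho$ digits repeat those of $u'$, and digit $\rho+1$ is shifted by $u_{\rho+1}-u'_{\rho+1}$ modulo $J$. The remaining digits and the displayed sign are fresh uniform variables. The half is $u_{k+1}$. At the first read, all digits are fresh.

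Draw the fresh variables for each read and the test's own randomness in advance, independently of $k$, and fix them. Until a collision, each answer depends on $k$ only through three alternatives: $\rho>k$; $\rho<k$ and $u_{k+1}=0$; or $\rho<k$ and $u_{k+1}=1$.

The test thus follows a fixed ternary tree with at most $3^Q$ reading nodes. Each node determines one value of $\rho$, and a collision requires $k$ to be among these values. Hence $0.46\le3^Q/\lfloor d/2\rfloor$, which gives $Q\ge c\log\log Z$. Since $Q\le CV\Lambda$, part (a) follows. ∎

The next result shows that the linear dependence on $B$ in Theorem 1 is needed. Without a condition on the residuals, exponential dependence on $R$ is unavoidable.

**Proposition 2.** Let $n\ge100$, $R\ge6$, $\beta=(R,0)$ and $1\le b\le\min\{n/20,e^{R/2}\}$. A simulator that is $(V,\Lambda)$-efficient on the instances with $F(\beta)\le F(0)$ and $B\le3b$ has $V\Lambda\ge cb$.

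*Proof.* Again let $X_j=(\eta_j/R,z_j/2)$, and let $\sigma$ be a uniform sign. Only the first $D=\lfloor n/10\rfloor$ subjects fail, and they have $(\eta,z)=(0,0)$. A uniformly random set of $\lceil D/b\rceil$ censored subjects has $(\eta,z)=(\log b,\sigma)$. The rest have $(\eta,z)=(-3,0)$.

Then $D\le S_t\le0.35n$. It follows that $F(\beta)\le F(0)$, that $r_j\le e^{\eta_j}$ and hence $B\le3b$, and that $\sigma\,\partial_2F\ge D^2/(0.7n^2)\ge1/120$.

The sign test learns nothing about $\sigma$ until it reads a member of the random set. A union bound along its execution with no such read bounds the probability of this event by $Q/b$. Thus $Q\ge0.48b$. ∎

### 4.5 Properties of the residuals

Moving $\beta$ a distance at most $\rho$ multiplies each $\pi_t(j)$ by at most $e^{2\rho}$ and changes $F$ by at most $2\rho$. Consequently,
$$
\Gamma(\beta)\le e^{5\|\beta-\beta'\|}\,\Gamma(\beta').\tag{8}
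$$

**Proposition 3.** In the model of Section 3.1, with $q=3$,
$$
\mathbb E\sup_{\|\beta-\beta^*\|\le\rho}\Gamma(\beta)\le5e^{5\rho}.
$$

*Proof.* Work at $\beta^*$, and let $j$ label a subject before sorting. Put $\pi_t(j)=0$ if there is no $t$-th failure or $j$ is not then at risk. Let $\mathcal G_t$ contain the history through the $t$-th failure time, except for the identity of that failure. Under the model, $j$ is the $t$-th failure with conditional probability $\pi_t(j)$. A subject fails at most once, so
$$
\mathbb E\Big[\sum_{u\ge t}\pi_u(j)\,\Big|\,\mathcal G_t\Big]\le1 .
$$
As in Garsia's inequality [16], we bound $r_j^3$ by $6\sum_{t_1\le t_2\le t_3}\pi_{t_1}(j)\pi_{t_2}(j)\pi_{t_3}(j)$ and condition successively. This gives $\mathbb Er_j^3\le6$, and hence $(\mathbb EB^2)^{1/2}\le1+\sqrt6$.

Next,
$$
e^{n(F(\beta^*)-F(0))}=\prod_t\frac1{(n-e_t+1)\,\pi_t(e_t)},
$$
and factor $t$ has conditional mean one given $\mathcal G_t$. Since $x_+\le e^x$, we get $\mathbb E\mathcal E\le1/n$. The Cauchy–Schwarz inequality gives $\mathbb E\Gamma(\beta^*)\le2^{1/3}(1+\sqrt6)<5$. Now apply (8). ∎

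### 4.6 Properties of the optimization algorithm

We use the following result of [17]. Suppose the objective is $\mu$-strongly convex on a closed convex set, and the stochastic gradients are unbiased with second moment at most $V$. Then $I$ steps of projected SGD have expected objective error at most $2V/(\mu(I+1))$.

**Corollary 1.** Let $0<\epsilon\le1$ and suppose $B(\hat\beta)\le b$. Run Algorithm 3 with $N_0=\lceil Cb/\mu\rceil$, $I_1=\lceil800/\mu^2\rceil$ and $I_2=\lceil Cb/(\mu\epsilon)\rceil$, for a large enough $C$. With probability at least $4/5$, its output satisfies $\Phi(\beta)-\Phi(\hat\beta)\le\epsilon$ and its cost is
$$
O\Big(\frac{b\log Z}{\mu^3}+\frac{b\log(2b)\log\log Z}{\mu\epsilon}\Big),\qquad\text{where } Z\le16+3/\mu .
$$

*Proof.* The sampling in the first stage does not depend on $\beta$. For a fixed sample, $g$ is zero or the gradient of the convex function $\log\xi-\eta_{e_t}$, and $\|g\|\le2$. Thus $\mathbb Eg=\nabla\tilde F$ for a convex, 2-Lipschitz function $\tilde F$. Let $\tilde\beta$ minimize $\tilde F+\frac\mu2\|\cdot\|^2$. Both $\tilde\beta$ and $\hat\beta$ have norm at most $2/\mu$.

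At $\hat\beta$, fix $t$, normalize $\xi$ to have mean one, and put $Y^\circ=Y-\bar X_t$. Then
$$
\mathbb E[\xi Y^\circ]=0,\qquad \mathbb E(1-\xi)^2\le c_t/N_0,\qquad \mathbb E\|\xi Y^\circ\|^2\le4c_t/N_0 .
$$
The identity $1=\xi+(1-\xi)\xi+(1-\xi)^2$ gives $\|\mathbb EY^\circ\|\le4c_t/N_0$. By strong convexity and Proposition 1,
$$
\|\tilde\beta-\hat\beta\|\le\frac{\|\nabla\tilde F(\hat\beta)-\nabla F(\hat\beta)\|}{\mu}\le\frac{4\bar c}{\mu N_0}\le\frac1{10}.
$$
The result of [17], with $V=16$, gives $\mathbb E\|\bar\beta-\tilde\beta\|^2\le0.08$. Hence $\|\bar\beta-\hat\beta\|\le1$ with probability at least $0.9$. The first stage has expected cost $O(I_1N_0\log Z)$ by Lemma 1(iii).

On this event, the second ball contains $\hat\beta$, lies within distance $2$ of it, and is contained in $\{\|\beta\|\le R\}$. Also $F(\hat\beta)\le\Phi(\hat\beta)\le\Phi(0)=F(0)$. By (8), $\Gamma\le e^{10}b$ throughout the ball.

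Theorem 1 and [17] now give expected error at most $\epsilon/30$, at expected cost $O(I_2\log(2b)\log\log Z)$. Apply Markov's inequality to the error and to the two costs, allowing failure probability $1/30$ for each. ∎

**Remark.** We have not settled the endpoint $q=2$, or whether the doubly logarithmic bound can be made independent of $\mathcal E$.
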